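\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\TV}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Remarks}{\noindent\textbf{Remarks}. }

\title{Can Distributions be Tested with One Sample per Domain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $k$ symbols can be tested with far fewer than $k$ i.i.d.\ samples. This fails when each sample comes from a different domain and the object of the test is the average of the $E$ domains. Garg, Pabbaraju, Shiragur and Valiant observed that the i.i.d.\ rates survive if every domain is within total variation distance $\beta\ll 1/E$ of the average, and asked whether larger deviations can be tolerated. We answer this question. Closeness testing at distance $\eps$ takes $\Theta(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2+\beta^2k/\eps^2)$ domains, for every $\beta$. Uniformity testing keeps its i.i.d.\ rate up to $\beta\asymp\eps^2+k^{-1/4}$ and no further, whereas the earlier tolerance was of order $\eps^2/\sqrt k$. For fixed $\eps$ and increasing $\beta$, its complexity passes through $k^{1/2},k^{2/3},k^{3/4},\ldots$ at thresholds that we determine exactly, and is linear once $\beta>\eps$.
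\end{abstract}

\section{Introduction}

Distribution testing asks whether an unknown distribution on $k$ symbols has a given property or is $\eps$-far from having it. With i.i.d.\ data, testing uniformity takes $\Theta(\sqrt k/\eps^2)$ samples, and testing the closeness of two distributions takes $\Theta(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ samples \citep{paninski,chan}. Data are often gathered from many users, sites or time periods, however, and each of these domains may contribute a single observation. \citet{garg} proved that testing the average of such domains requires $\Omega(k)$ of them. They also noted that i.i.d.\ testers still work when each of the $E$ domains is within a small multiple of $1/E$ of the average. In Section~1.2 of their paper, they left open whether larger deviations can be tolerated.

What could give a better tolerance: coupling, repeated sampling, or stability? Coupling the data to an i.i.d.\ sequence pays separately for every domain, which is why it stops at $1/E$. A second sample from each domain reveals the bias caused by heterogeneity, but here no second sample exists. This leaves stability. For domain generalization with small samples, \citet{zheng} proposed measuring how much the risk of one fixed hypothesis moves when a whole domain is replaced, and controlling this movement by Structural Risk Minimization (SRM) with a quadratic penalty $\lambda$. Our stability condition and our first tester have a similar form.

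In this work, we determine how the cost of testing depends on the stability $\beta$ of the domains (Theorem~\ref{main}). First, we show that heterogeneity biases the leave-one-domain-out score of an SRM classifier by only $O(1+E\beta^2/\lambda)$. A suitable $\lambda$ then gives a tester with overhead $\beta^2k/\eps^2$. Next, we show that collisions of high order can beat this overhead for uniformity when $\beta<\eps$. Finally, we prove lower bounds, by building stable domains that are far from the null on average and whose data imitate an i.i.d.\ sample from the null. The two problems turn out to behave differently. For small fixed $\eps$, every fixed $\beta>0$ makes closeness testing linear in $k$, while uniformity testing remains polynomially sublinear for every $\beta<\eps$.

\section{Theoretical Results}

\subsection{Preliminaries}

A \emph{family} consists of $E$ distributions $P_1,\ldots,P_E$ on $[k]$, called domains, where $k\ge2$. Its average is $p=E^{-1}\sum_tP_t$. We observe one sample from each domain, independently. Let $u$ be the uniform distribution, let $\TV$ be total variation distance, and let $0<\eps<1$.

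A \emph{uniformity tester} must accept if $p=u$ and reject if $\TV(p,u)\ge\eps$. A \emph{closeness tester} also observes a second family $Q_1,\ldots,Q_E$ with average $q$. It must accept if $p=q$ and reject if $\TV(p,q)\ge\eps$. Each tester must be correct with probability at least $2/3$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $(x)_J=x(x-1)\cdots(x-J+1)$ and $x_+=\max\{x,0\}$.

\subsection{Stability and Bounds}

Our notion of stability compares the risks of the same hypothesis before and after a domain is replaced by the average.

\begin{definition}[Domain Stability]\label{stab}
Let $0<\beta\le1$. A family is $\beta$-stable if, for all $h:[k]\to[0,1]$ and all $t\in[E]$,
\[
|\Ex_{P_t}h-\Ex_ph|\le\beta .
\]
We write $E_U$ and $E_C$ for the least $E$ at which a uniformity tester, respectively a closeness tester, exists for $\beta$-stable families.
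\end{definition}

\Remarks (a) The condition says that $\TV(P_t,p)\le\beta$, which is the assumption in the question of \citet{garg}. It holds whenever all pairwise distances are at most $\beta$. (b) Identical domains are stable. Hence the i.i.d.\ lower bounds \citep{paninski,chan} give, for $\eps$ below an absolute constant,
\begin{equation}\label{iid}
E_U\ge c\sqrt k/\eps^2,\qquad E_C\ge c\,(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2).
\end{equation}

The first tester comes from SRM. Pool the $2E$ samples $z_t$, with label $\sigma_t=1$ for the first family and $\sigma_t=-1$ for the second. Let $X_i$ and $Y_i$ count symbol $i$ in the two families. The minimizer of
\[
\sum_t(h(z_t)-\sigma_t)^2+\lambda\|h\|_2^2
\]
over $h\in\mathbb R^k$ is $h(i)=(X_i-Y_i)/(X_i+Y_i+\lambda)$. If $h^{-t}$ is the minimizer without domain $t$, the leave-one-domain-out score is
\[
Z=\sum_t\sigma_th^{-t}(z_t)=\sum_i\frac{(X_i-Y_i)^2-X_i-Y_i}{X_i+Y_i-1+\lambda}.
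\]
Put $s_i=E(p_i+q_i)$, $d_i=E(p_i-q_i)$, and
\[
S=\sum_i\frac{d_i^2}{s_i+\lambda},\qquad V=\sum_i\frac{s_i^2}{(s_i+\lambda)^2}.
\]

\begin{theorem}[SRM Bound]\label{srm}
For $\beta$-stable families and $\lambda\ge4$,
\begin{equation}\label{moments}
\frac S4-C\Big(1+\frac{E\beta^2}{\lambda}\Big)\le\Ex Z\le2S+C\Big(1+\frac{E\beta^2}{\lambda}\Big),\qquad \Var Z\le C(S+V).
\end{equation}
Closeness can be tested whenever $E\ge C(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2+\beta^2k/\eps^2)$. Uniformity can be tested whenever $E\ge C(\sqrt k+\beta^2k)/\eps^2$.
\end{theorem}

\begin{proof}
\emph{Mean.} Let $v_i=\sum_t(P_t(i)^2+Q_t(i)^2)$. By Lemma~\ref{bern}(a), it suffices to bound $\sum_iv_i/(s_i+\lambda)$. The numbers $e_{ti}=(P_t(i)-p_i)_+$ satisfy $\sum_ie_{ti}\le\beta$ and $P_t(i)^2\le2p_i^2+2e_{ti}^2$. Using $s_i\ge Ep_i$, and treating the second family in the same way, we get
\begin{equation}\label{bias}
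\sum_i\frac{v_i}{s_i+\lambda}\le4+\frac{4E\beta^2}{\lambda}.
\end{equation}

\emph{Variance.} Let $Z_t$ be the score with domain $t$ deleted. Condition on $z_t=i$, an event of some probability $a\le\min\{1,s_i\}$. Let $D$ and $W$ be the values of $X_i-Y_i$ and $X_i+Y_i$ without domain $t$. Then
\[
Z-Z_t=\frac{2\sigma_tD}{W+\lambda}-\frac{D^2-W}{(W+\lambda)(W-1+\lambda)}.
\]
Since $|D^2-W|\le W(|D|+\sqrt W)$, we have
\[
(Z-Z_t)^2\le\frac{(3|D|+\sqrt W)^2}{(W+\lambda)^2}\le\frac{10(D^2+W)}{(W+\lambda)^2}.
\]
Deleting the domain changes $s_i$ and $d_i$ by $a$ in absolute value. So Lemma~\ref{bern}(b) bounds the conditional expectation by $C(d_i^2+s_i)/(s_i+\lambda)^2$. The Efron--Stein inequality (Lemma~\ref{facts}(a)) gives
\[
\Var Z\le C\sum_i\frac{s_i(d_i^2+s_i)}{(s_i+\lambda)^2}\le C(S+V).
\]

\emph{Testing.} Take $\lambda=4+E/k$ and $S_0=E^2\eps^2/(\lambda k)$, and reject if $Z>S_0/16$. Under the null, $S=0$. Under the alternative, Cauchy--Schwarz gives $S\ge4E^2\eps^2/(2E+\lambda k)\ge S_0$. Suppose that $V\le V_0+S$ always holds. By \eqref{moments} and Chebyshev's inequality, the test is correct once $S_0$ exceeds a large multiple of $1+E\beta^2/\lambda+\sqrt{V_0}$. The first two terms are controlled by
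\[
S_0\ge\tfrac18\min\{E^2\eps^2/k,\;E\eps^2\},\qquad \frac{S_0}{E\beta^2/\lambda}=\frac{E\eps^2}{\beta^2k}.
\]
For closeness, take $V_0=2E/\lambda$. Then $S_0^2/V_0\ge\frac1{16}\min\{E^3\eps^4/k^2,\;E^2\eps^4/k\}$. For uniformity, simulate the family $Q_t=u$. Then $s_i=2E/k+d_i$, so we may take $V_0=8E^2/(k\lambda^2)$, and $S_0^2/V_0=E^2\eps^4/(8k)$. Under the stated conditions on $E$, all these quantities are large.
\end{proof}

\Remarks (a) Heterogeneity enters through $\beta^2$, and the penalty damps it by $1/\lambda$. (b) With $\lambda=1$, the score is the statistic of \citet{chan}. (c) The tester does not need to know $\beta$.

For uniformity, a different statistic can do better. Heterogeneity can only lower the expected number of $J$-wise collisions, and stability limits the loss. The next definition identifies the point at which the loss can hide an alternative.

\begin{definition}[Critical Stability]\label{crit}
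For an integer $J\ge1$, let
\[
\beta_J(\eps)=\inf\big\{1-\Ex\xi:\ \xi\ge0,\ \Ex\xi^J\le1,\ \Ex(1-\xi)_+\ge\eps\big\},
\]
where the infimum is over real random variables $\xi$.
\end{definition}

\Remarks (a) By Lemma~\ref{thresholds}, $0=\beta_1<\beta_2<\cdots$ and $\beta_J\to\eps$. For $\eps\le3/4$, we have $\beta_2=1+2\eps-\sqrt{1+4\eps}$, which is about $2\eps^2$. (b) It suffices to consider variables with at most two values. Indeed, averaging $\xi$ over $\{\xi<1\}$ and over its complement preserves $\Ex\xi$ and $\Ex(1-\xi)_+$, and does not increase $\Ex\xi^J$.

\begin{theorem}[Collision Bound]\label{coll}
Uniformity can be tested for $\beta$-stable families in each of the following cases.
\begin{itemize}
\item[(a)] $J\ge2$, $\beta<\beta_J(\eps)$ and $E\ge C'k^{1-1/J}$, where $C'$ depends only on $J,\eps,\beta$.
\item[(b)] $\beta\le\eps/16$ and $E\ge Ck^{1-1/J}/\eps^4$, where $J=1+\lceil16\beta/\eps^2\rceil$.
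\item[(c)] $\beta\le\eps^2/16$ and $E\ge C(\sqrt k/\eps^2+1/\eps^4)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu=E/k$ and $F_j(i)=\Ex(X_i)_j$. Thus $F_j(i)$ is the sum of $P_{t_1}(i)\cdots P_{t_j}(i)$ over ordered tuples of distinct domains. Define
\[
T=\frac1{k\mu^J}\sum_i(X_i)_J,\qquad \xi_i=\frac{F_J(i)^{1/J}}{\mu},\qquad m=\Ex T=\frac1k\sum_i\xi_i^J.
\]
By Lemma~\ref{facts}(b), $\xi_i\le kp_i$. Hence $m\le1$ under the null, and $k^{-1}\sum_i(1-\xi_i)_+\ge\eps$ under the alternative.

Let $r_{ti}=\min\{P_t(i),p_i\}$, so that $\sum_ir_{ti}\ge1-\beta$. Choosing the $J$ distinct domains one at a time gives $F_J(i)\ge(\sum_tr_{ti}-(J-1)p_i)_+^J$. Therefore
\begin{equation}\label{ximean}
\frac1k\sum_i\xi_i\ge1-\beta-\frac{J-1}E.
\end{equation}

For $i\ne i'$, the expectation of $(X_i)_J(X_{i'})_J$ is a sum over disjoint pairs of tuples. It is thus at most $F_J(i)F_J(i')$, and the covariances are nonpositive. Also,
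\[
((x)_J)^2=\sum_{l=0}^J\binom Jl^2l!\,(x)_{2J-l},
\]
and Lemma~\ref{facts}(b) gives $F_{2J-l}(i)\le(\mu\xi_i)^{2J-l}$. The term $l=0$ is at most the squared mean, so
\begin{equation}\label{varT}
\Var T\le\frac1{k^2}\sum_{l=1}^J\frac{(J^2/\mu)^l}{l!}\sum_i\xi_i^{2J-l}.
\end{equation}
Since $\sum_i\xi_i^{2J-l}\le(km)^{2-l/J}$, we obtain
\[
\Var T\le\max\{m,1\}^2\big(\exp(J^2k^{1-1/J}/E)-1\big).
\]
Suppose that $m\ge1+g$ under every alternative, where $0<g\le1$, and reject if $T>1+g/2$. The mean is at distance at least $g\max\{m,1\}/4$ from the threshold, on the correct side. By Chebyshev's inequality, the test is correct when
\begin{equation}\label{enough}
E\ge CJ^2k^{1-1/J}/g^2.
\end{equation}

(a) For small $g$ and large $E$, we have $(1-\beta-J/E)(1+g)^{-1/J}>1-\beta_J$. If an alternative had $m\le1+g$, then $(1+g)^{-1/J}\xi_i$, with $i$ uniform, would be feasible in Definition~\ref{crit}. This contradicts \eqref{ximean}. So \eqref{enough} applies.

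(b) Let $\psi(x)=x^J-1-J(x-1)$ and $\bar\psi=k^{-1}\sum_i\psi(\xi_i)$. On $[0,\infty)$ the function $\psi$ is convex, with minimum $\psi(1)=0$. Under the alternative, Jensen's inequality applied to $\min\{\xi_i,1\}$ gives
\[
\bar\psi\ge\psi(1-\eps)=\eps\sum_{j=0}^{J-1}\big(1-(1-\eps)^j\big)\ge\eps\sum_{j=0}^{J-1}\frac{j\eps}{1+j\eps}\ge\frac{J(J-1)\eps^2}6,
\]
where we used $(J-1)\eps\le2$. Since $\beta\le(J-1)\eps^2/16$ and $E\ge48/\eps^2$, inequality \eqref{ximean} yields
\begin{equation}\label{gap}
m-1\ge\bar\psi-J\beta-J(J-1)/E\ge\bar\psi/2.
\end{equation}
Now apply \eqref{enough} with $g=J^2\eps^2/24\le1$.

(c) In this case $J=2$ in (b), and $\psi(x)=(x-1)^2$. Under the null, \eqref{varT} gives $\Var T\le4/E+8k/E^2$. Under the alternative, $\bar\psi\ge\eps^2$, $\sum_i\xi_i^2\le2k(1+\bar\psi)$, and $\sum_i\xi_i^3\le4k+4(k\bar\psi)^{3/2}$. Hence
\[
\frac{\Var T}{\bar\psi^2}\le\frac{16}{E\eps^4}+\frac{16\sqrt k}{E\eps}+\frac{32k}{E^2\eps^4}.
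\]
By \eqref{gap} and Chebyshev's inequality, the threshold $1+\eps^2/4$ works.
\end{proof}

\Remarks (a) A higher order $J$ tolerates more heterogeneity, but needs more domains before any $J$-wise collision appears. (b) The next result shows that no tester improves this trade-off.

\begin{theorem}\label{stairs}
Fix $J\ge2$ and $\eps,\beta\in(0,1)$ with $\beta>\beta_{J-1}(\eps)$. There is $c'>0$, depending only on $J,\eps,\beta$, such that $E_U\ge c'k^{1-1/J}$ for all large $k$.
\end{theorem}

\begin{proof}
Take a variable with at most two values that is feasible for $\beta_{J-1}$ and has mean above $1-\beta$. Multiply it by an independent Bernoulli variable with mean slightly below one. The result $\xi$ has at most three values and satisfies
\[
b:=1-\Ex\xi\in(0,\beta),\qquad\Ex(1-\xi)_+>\eps,\qquad\Ex\xi^l<1\quad(1\le l<J).
\]
Let $E\le c'k^{1-1/J}$, $n=\lceil2c'k^{1-1/J}\rceil$ and $\mu=n/k$. Limits are taken as $k\to\infty$, so that $\mu\to0$. Implied constants depend only on $\xi$ and $J$.

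\emph{Construction.} The null experiment has $\Poi(n)$ uniform domains. For the alternative, reserve $2n$ private symbols. Assign values $\xi_i$ of $\xi$ to the other symbols, in proportions that converge to the law of $\xi$. Let $r$ be the distribution on those symbols that is proportional to $\xi_i$. Then $k(1-b)r_i=(1+o(1))\xi_i$.

For $1\le j<J$, independently create $\Poi(g_j)$ clusters of $j$ domains. Each cluster receives its own private symbol. Each of its domains outputs that symbol with probability $b$, and otherwise draws from $r$. To choose the $g_j$, define for $l\ge1$
\[
A_l=k\Pr[\Poi(\mu)=l],\qquad
A_l'=\sum_i\Pr[\Poi(n(1-b)r_i)=l]+\sum_{j<J}g_j\Pr[\Bin(j,b)=l].
\]
The equations $A_l=A_l'$ for $2\le l<J$ form a triangular system. Solving downward from $l=J-1$ gives
\[
g_l=\big(1-\Ex\xi^l+o(1)\big)\frac{k\mu^l}{l!\,b^l}>0.
\]
Set $g_1=n-\sum_{j\ge2}jg_j=n(1-O(\mu))$. Then $\sum_llA_l=\sum_llA_l'=n$, and the terms with $l\ge J$ contribute $O(k\mu^J)$ to each sum. Consequently,
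\begin{equation}\label{meansclose}
\sum_{l\ge1}|A_l-A_l'|=O(k\mu^J).
\end{equation}
In both experiments, the number of domains has mean $n$ and variance $O(n)$. It lies in $[E,2n]$ with probability $1-o(1)$, and in that case there are enough private symbols.

\emph{Indistinguishability.} The fingerprint of a sample records, for each $l\ge1$, how many symbols appear exactly $l$ times. By Lemma~\ref{facts}(c), the null fingerprint is within $\mu$ of $\bigotimes_l\Poi(A_l)$ in total variation.

In the alternative, Poisson splitting shows that the private symbols have a fingerprint with independent Poisson coordinates. The number of draws from $r$ is $M_1+M_2$, where $M_1\sim\Poi((1-b)g_1)$ comes from the clusters of size one. The variable $M_1$ is independent of the pair formed by $M_2$ and the private fingerprint. The mean and variance of $M_2$ are $O(n\mu)$. Replace $M_2$ by an independent Poisson variable $M_2'$ with the same mean. By Lemma~\ref{facts}(d), the cost in total variation is at most $\Ex|M_2-M_2'|/\sqrt{\Ex M_1}=O(\sqrt\mu)$.

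The other symbols now have independent $\Poi(n(1-b)r_i)$ counts, independent of the private fingerprint. Apply Lemma~\ref{facts}(c) to each of their at most three classes. The whole fingerprint is then within $o(1)$ of $\bigotimes_l\Poi(A_l')$. By \eqref{meansclose} and Lemma~\ref{facts}(d), the two fingerprints are within $O((2c')^J)+o(1)$ of each other. This is below $1/10$ for small $c'$.

\emph{Reduction.} In both experiments, permute the symbols and the domains uniformly at random. Given its fingerprint, the sample sequence is uniform over all sequences with that fingerprint. So the two sequences are also within $1/10$ in total variation. Give a tester the first $E$ samples. In the alternative, condition on the clusters and the permutations. The $E$ domains have pairwise distances at most $b$, and
\[
\TV(p,u)\ge\sum_{i\text{ not private}}\big(1/k-(1-b)r_i\big)_+=\Ex(1-\xi)_++o(1)>\eps.
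\]
A correct tester would separate the two experiments by $1/3-o(1)$, a contradiction.
\end{proof}

\Remarks (a) The common part $r$ produces too few collisions of every order below $J$, and the clusters supply the missing ones. (b) Clusters cannot remove collisions, which explains the one-sided moment constraint in Definition~\ref{crit}.

It remains to prove lower bounds in which $\eps$ and $\beta$ may vary with $k$.

\begin{theorem}[Lower Bounds]\label{lower}
There is an absolute constant $\eps_0>0$ such that, for all $k\ge2$, $\eps\le\eps_0$ and $0<\beta\le1$,
\[
E_C\ge c\,\frac{\beta^2k}{\eps^2},\qquad E_U\ge c\,\frac{\beta k}{\eps^2}\min\big\{\beta,\;k^{-C\eps^2/\beta}\big\}.
\]
If $\beta\ge2\eps$, then also $E_U\ge c\beta^2k/\eps^2$.
\end{theorem}

\begin{proof}
By \eqref{iid}, we may assume that $k$ exceeds any given absolute constant.

\emph{Step 1: the case $\beta\ge2\eps$.} Draw $I_1,\ldots,I_E$ independently from $u$, with empirical distribution $\hat u$. Let $P_t$ output $I_t$ with probability $\beta$, and a uniform symbol otherwise. This family is $\beta$-stable. Averaged over the $I_t$, its data are exactly i.i.d.\ uniform. On the other hand,
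\begin{equation}\label{pointmass}
\TV(p,u)=\beta\,\TV(\hat u,u)\ge\beta(1-E/k).
\end{equation}
This is at least $\eps$ if $E\le k/2$.

If $E>k/2$, each count $E\hat u_i$ has variance $s^2\ge E/(2k)\ge1/4$ and fourth central moment at most $3s^4+s^2\le7s^4$. By H\"older's inequality, its mean absolute deviation is at least $s/\sqrt7$. Thus $\Ex\,\TV(\hat u,u)\ge c\sqrt{k/E}$. Replacing one $I_t$ moves this distance by at most $1/E$, so its variance is at most $1/E$ by Lemma~\ref{facts}(a). For large $k$ and $E\le c\beta^2k/\eps^2$, we get $\TV(p,u)\ge\eps$ with probability at least $0.9$. Hence no uniformity tester exists. Taking $Q_t=u$ rules out a closeness tester too.

\emph{Step 2: a reduction for $\beta<2\eps$.} Let $\gamma=10^{-3}$ and $\eps_0\le\gamma/4$, and set
\[
\mu=\gamma E/k,\qquad\delta=4\eps E/k\le\mu.
\]
Fix $a\in(0,\beta]$. A \emph{type} is a pair $(x,j)$, where $x\ge0$ and $j$ is a nonnegative integer. Its \emph{ideal count} is an independent sum $\Poi(x)+\Bin(j,a)$. We give the $k$ symbols i.i.d.\ types, or i.i.d.\ pairs of types in the case of closeness. Each type will satisfy
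\begin{equation}\label{budget}
\Ex x\le2\mu,\qquad\Ex[aj]\le\beta\mu.
\end{equation}
Lemma~\ref{plant} turns the types into $\beta$-stable families.

Our null priors use only $j=0$, and give $p=u$ or $p=q$. Our alternative priors put probability at least $1/3$ on each of the types $(\mu\pm\delta,0)$. For closeness, these are paired with $(\mu\mp\delta,0)$. For large $k$, each sign occurs at least $k/4$ times with probability at least $0.99$. Outside the exceptional events of Lemma~\ref{plant}, the values of $p-u$, or of $p-q$, at two symbols of opposite sign differ by at least $2\delta/E$. So with probability at least $0.97$, the total variation distance is at least $k\delta/(4E)=\eps$.

Suppose that the ideal counts of one symbol, under the two priors, are within $0.01/k$ in total variation. By Lemma~\ref{plant}, the two laws of the data are then within $0.01+40\gamma=0.05$, and no tester exists. We now construct such priors.

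\emph{Step 3: closeness.} Let $E\le c\beta^2k/\eps^2$, and put
\[
a=\beta,\qquad\eta=\delta/\beta,\qquad\alpha=\min\{\mu/\beta,1\},\qquad x_0=\mu-\alpha\beta,\qquad f=e^4\eta^2.
\]
Then $\eta\le8c$ and $f\le16e^4c\mu/\gamma$. For small $c$, this gives $\eta\le\alpha$ and $f\le\min\{1/3,\mu/4\}$. Write $\Pi_{s,s'}=\Poi(s)\otimes\Poi(s')$ and
\[
\Delta=\tfrac12(\Pi_{\alpha+\eta,\alpha-\eta}+\Pi_{\alpha-\eta,\alpha+\eta})-\Pi_{\alpha,\alpha}.
\]
Expand $(\alpha\pm\eta)^j(\alpha\mp\eta)^l$ in powers of $\eta$. The constant and linear terms cancel in $\Delta$, so
\[
|\Delta(j,l)|\le\frac{\eta^2(\alpha+1)^{j+l}}{j!\,l!}\le f\,\Pi_{2,2}(j,l).
\]
Thus $R=\Pi_{2,2}-(1-f)\Delta/f$ is a probability distribution, and $R\le2\Pi_{2,2}$.

The null prior gives both families the same type: $(\mu,0)$ with probability $1-f$, and $(x_0+2\beta,0)$ with probability $f$. The alternative prior puts probability $(1-f)/2$ on each of the two pairs from Step~2. With probability $f$, it uses the pair $((x_0,j),(x_0,l))$, where $(j,l)\sim R$. Both priors satisfy \eqref{budget}, since $\Ex x\le\mu+2\beta f$ and $\Ex[aj]\le4\beta f$.

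A $\Bin(j,\beta)$ variable with $j\sim\Poi(s)$ has law $\Poi(\beta s)$. Hence, under either prior, the pair of ideal counts can be generated as follows. Draw $(j,l)$ from
\[
(1-f)\Pi_{\alpha,\alpha}+f\Pi_{2,2}=(1-f)(\Pi_{\alpha,\alpha}+\Delta)+fR,
\]
thin both coordinates with probability $\beta$, and add independent $\Poi(x_0)$ variables. The two laws are therefore equal.

\emph{Step 4: uniformity.} Let $c_1$ be a small absolute constant, and put
\[
J=\Big\lfloor\frac{c_1\beta}{100\eps^2}\Big\rfloor,\qquad M=100J.
\]
We may assume that $J$ exceeds any given absolute constant. Otherwise $\beta/\eps^2$ is bounded, so $k^{-C\eps^2/\beta}\le1/k$ for large $C$, and \eqref{iid} suffices. In particular, $J\ge c_1\beta/(200\eps^2)$. Set
\[
a=\mu/M,\qquad\eta=\delta/a=4\eps M/\gamma\le8c_1/\gamma.
\]
Let $E$ be below the claimed bound, with $C\ge200/c_1$ and with $c$ small in terms of $c_1$. Then
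\begin{equation}\label{asmall}
a\le\min\{\beta,k^{-1/J}\}/4000.
\end{equation}

We use the generalized Poisson distributions
\[
\pi_\alpha(m)=\frac{\alpha(\alpha+m/2)^{m-1}e^{-\alpha-m/2}}{m!},\qquad m=0,1,\ldots
\]
For $z\in[0,1]$, let $w=a(z-1)$ and $y=(1+w)e^{-w/2}$. Lemma~\ref{facts}(e), with $\theta=\alpha(1+w)$ and $\kappa=(1+w)/2$, gives
\begin{equation}\label{abel}
\sum_m\pi_\alpha(m)y^m=e^{\alpha w}.
\end{equation}
By Stirling's formula, there is an absolute constant $C_0$ with
\[
2^{-m}/C_0\le\pi_1(m)\le C_0(\sqrt e/2)^m.
\]
Moreover, $\partial_\alpha\ln\pi_\alpha(m)=1/\alpha+(m-1)/(\alpha+m/2)-1$. This function and its derivative in $\alpha$ are bounded, uniformly in $m$ and in $\alpha\in[1/2,3/2]$. So $\Delta=\frac12(\pi_{1+\eta}+\pi_{1-\eta})-\pi_1$ satisfies $|\Delta|\le C_1\eta^2\pi_1$ for an absolute constant $C_1$.

Put $f=2C_1\eta^2$, which is at most $1/3$ for small $c_1$. Then $R=\pi_1-(1-f)\Delta/f$ is a probability distribution with $\pi_1/2\le R\le3\pi_1/2$. By \eqref{abel},
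\begin{equation}\label{exact}
e^w=\frac{1-f}2\big(e^{(1+\eta)w}+e^{(1-\eta)w}\big)+f\sum_mR(m)y^m.
\end{equation}
Multiply this identity by $e^{(\mu-a)(z-1)}$. The left side becomes the generating function of $\Poi(\mu)$, and the two exponentials on the right become those of $\Poi(\mu\pm\delta)$. The term $y^m$ becomes the generating function of the ideal count of $(\mu-a-am/2,\,m)$. This is a valid type for $m\le M$, but its first coordinate is negative for large $m$. We must therefore truncate $R$.

Write $\sum_{m>M}R(m)y^m=\sum_jt_j(y-1)^j$, where $t_j=\sum_{m>M}R(m)\binom mj\ge0$. Since $1.1\sqrt e/2<0.91$ and $0.91^{100}<10^{-4}$,
\[
\tau:=\sum_jt_j10^{-j}=\sum_{m>M}R(m)\,1.1^m\le20C_0\,10^{-4J}.
\]
Define $\tilde R$ on $\{0,\ldots,M\}$ by the polynomial identity
\[
\sum_m\tilde R(m)y^m=\sum_{m\le M}R(m)y^m+\sum_{j<J}t_j(y-1)^j.
\]
The last sum changes only the coefficients with $m<J$, each by at most $20^J\tau$. For these $m$, we have $R(m)\ge2^{-J}/(2C_0)$. Hence, for large $J$, we have $\tau\le1$ and $\tilde R\ge0$. Comparing values and first derivatives at $y=1$ shows that $\tilde R$ is a probability distribution with the same mean as $R$. This mean is at most an absolute constant $C_2$.

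The null prior is the single type $(\mu,0)$. The alternative prior puts probability $(1-f)/2$ on each of $(\mu\pm\delta,0)$. With probability $f$, it uses $(\mu-a-am/2,\,m)$, where $m\sim\tilde R$. Then $\Ex x\le\mu$ and, for small $c_1$,
\[
\Ex[aj]\le C_2fa=32C_1C_2\,\eps^2M\mu/\gamma^2\le\beta\mu.
\]
So \eqref{budget} holds.

Finally, let $\|\cdot\|$ be the sum of the absolute values of the Taylor coefficients in $z$. This norm is submultiplicative, and $\|y-1\|\le(1+2a)e^a-1\le4a$. By \eqref{exact}, the generating functions of the two ideal counts differ on $[0,1]$ by
\[
f\,e^{(\mu-a)(z-1)}\sum_{j\ge J}t_j(y-1)^j.
\]
This series converges in norm, so the equality also holds for coefficients. Its norm is at most $(40a)^J\tau$, which is at most $0.01/k$ by \eqref{asmall}. Step~2 completes the proof.
\end{proof}

\Remarks (a) Every null instance above has identical domains within each family. The bounds therefore hold even if heterogeneity is allowed only under the alternative. (b) For closeness, the null can contain a few heavier symbols, which makes exact matching possible. The uniform null has no such freedom. The exponential tail of $\pi_\alpha$ takes its place, and truncating that tail produces the factor $k^{-C\eps^2/\beta}$.

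The upper and lower bounds combine into our main result. For $A>0$, define
\[
\Psi(A)=\frac{\sqrt k}{\eps^2}+\frac{\beta k}{\eps^2}\min\big\{\beta,\;k^{-A\eps^2/\beta}\big\}.
\]

\begin{theorem}\label{main}
Let $k\ge2$ and $0<\beta\le1$. In parts (a)--(c), assume that $\eps\le\eps_0$.
\begin{itemize}
\item[(a)] Closeness testing has complexity
\[
E_C\asymp\frac{k^{2/3}}{\eps^{4/3}}+\frac{\sqrt k}{\eps^2}+\frac{\beta^2k}{\eps^2}.
\]
\item[(b)] If $\beta\le\max\{\eps^2/16,k^{-1/4}\}$, then $E_U\asymp\sqrt k/\eps^2$. If $\beta\ge A\max\{\eps^2,k^{-1/4}\}$ with $A\ge C$, then $E_U\ge cA\sqrt k/\eps^2$.
\item[(c)] If $\beta\ge\min\{2\eps,\eps^2\ln k\}$, then $E_U\asymp(\sqrt k+\beta^2k)/\eps^2$. If $\beta\le\eps/16$, then $c\Psi(C)\le E_U\le C\Psi(1/192)$.
\item[(d)] Fix $\eps\in(0,1)$ and $\beta$, and let $k\to\infty$. If $\beta_{J-1}(\eps)<\beta<\beta_J(\eps)$ for some $J\ge2$, then $E_U=\Theta(k^{1-1/J})$. If $\beta>\eps$, then $E_U=\Theta(k)$. The implied constants depend on $\eps$ and $\beta$.
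\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{iid} and Theorems~\ref{srm} and~\ref{lower}. Also, \eqref{iid} and Theorem~\ref{lower} give $E_U\ge c\Psi(C_3)$ for every $\beta$, where $C_3$ is an absolute constant.

(b) If $\beta\le k^{-1/4}$, use Theorem~\ref{srm}. If $k^{-1/4}<\beta\le\eps^2/16$, then $1/\eps^4\le\sqrt k/\eps^2$, and Theorem~\ref{coll}(c) applies. For the second claim, let $A\ge\max\{1,4C_3\}$. The minimum in $\Psi(C_3)$ is then at least $k^{-1/4}$, so $\Psi(C_3)\ge A\sqrt k/\eps^2$.

(c) If $\beta\ge\eps^2\ln k$, the minimum in $\Psi(C_3)$ is at least $e^{-C_3}\beta$. Together with Theorem~\ref{srm} and the last claim of Theorem~\ref{lower}, this proves the first statement.

Now let $\beta\le\eps/16$ and $\zeta=k^{-\eps^2/(192\beta)}$. The upper bound follows from Theorem~\ref{srm} if $\beta\le\zeta$, and from (b) if $\beta\le\eps^2/16$. Otherwise, the integer $J$ in Theorem~\ref{coll}(b) is at most $48\beta/\eps^2$. Then $k^{-1/J}\le\zeta^4\le\beta^3\zeta$, and so $k^{1-1/J}/\eps^4\le\beta k\zeta/\eps^2$.

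(d) The first claim combines Theorems~\ref{coll}(a) and~\ref{stairs}. If $\beta>\eps$, the construction behind \eqref{pointmass} rules out every $E\le(1-\eps/\beta)k$, and Theorem~\ref{srm} gives the upper bound.
\end{proof}

\Remarks (a) The largest deviation that preserves the i.i.d.\ rate is of order $\eps^2+k^{-1/4}$ for uniformity, and of order $\eps^{1/3}k^{-1/6}+k^{-1/4}$ for closeness. This answers the question of \citet{garg} for both problems. (b) For fixed $\eps$, uniformity testing tolerates a constant deviation. For example, at $\eps=1/4$ the complexity is $\Theta(\sqrt k)$ for every $\beta<3/2-\sqrt2\approx0.086$, and it is $\Theta(k^{2/3})$ just above this value.

\subsection{Application}

The upper bounds for uniformity extend to testing identity to any known distribution $q$. There is a randomized map from $[k]$ to an alphabet of size $O(k)$ that sends $q$ to the uniform distribution and shrinks distances from $q$ by at most a constant factor (\citealp{goldreich}; \citealp[Lemma~1.4]{garg}). Such a map commutes with averaging and preserves $\beta$-stability. Hence identity can be tested with $O((\sqrt k+\beta^2k)/\eps^2)$ domains in general, and with $O(\sqrt k/\eps^2)$ domains when $\beta\le c\eps^2$.

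Our testers also apply when each domain supplies $N$ samples and the domain labels are lost. We regard each sample as its own domain, so the upper bounds hold with $EN$ in place of $E$. Without stability, uniformity testing from such pooled data needs $\Omega(k)$ samples already for $N=2$ \citep[Theorem~1.6]{garg}.

Finally, heterogeneity can be measured by the Jensen--Shannon divergence, as in \citet{zheng}. This divergence is at most $\TV$, and is within constant factors of the squared Hellinger distance. Suppose that every domain has divergence at most $\beta$ from the average of its family. Then $e_{ti}=(\sqrt{P_t(i)}-\sqrt{p_i})^2$ satisfies $\sum_ie_{ti}\le C\beta$ and $P_t(i)^2\le8p_i^2+8e_{ti}^2$. Thus \eqref{bias}, the only use of stability in Theorem~\ref{srm}, holds up to a constant. The instances in Theorem~\ref{lower} meet the new assumption, so Theorem~\ref{main}(a) holds unchanged under it.

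\subsection{Discussion}

\noindent\textbf{Stability}. \citet{zheng} compares the empirical risks of one hypothesis on two datasets that differ in a domain. Definition~\ref{stab} is a population version of this comparison, made for a single domain and required of all bounded hypotheses. That work also damps the effect of replacing a domain by SRM, but we use none of its bounds. The $1/\lambda$ stability of regularized learning goes back to \citet{bousquet}.

\medskip\noindent\textbf{Previous works}. The closest work is \citet{garg}, which introduced the model and the question. At the i.i.d.\ sample size for uniformity, their coupling argument tolerates $\beta$ of order $\eps^2/\sqrt k$. Theorem~\ref{main}(b) improves this by a factor of order at least $\sqrt k$, and shows that the new order is optimal. Their linear lower bound uses domains with disjoint supports, and Step~1 of Theorem~\ref{lower} is a diluted form of their point-mass idea. Their testers allow arbitrary domains, but use two samples per domain for identity and three for closeness. To our knowledge, the dependence on $\beta$ in Theorem~\ref{main} is new.

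\medskip\noindent\textbf{Limitations}. Theorem~\ref{main}(d) does not cover the boundary values $\beta=\beta_J(\eps)$ and $\beta=\eps$. When $\eps$ and $\beta$ vary with $k$ inside the window
\[
\max\{\eps^2/16,k^{-1/4}\}<\beta<\min\{2\eps,\eps^2\ln k\},
\]
we do not determine $E_U$ up to a constant factor. There, our bounds differ in the constant of the exponent if $\beta\le\eps/16$, and may be further apart otherwise. All results concern a constant error probability.

\section{Related Works}

\noindent\textbf{Testing Methods}: Our SRM score is a regularized form of the statistic of \citet{chan}. Learned witnesses and regularized two-sample tests are studied for i.i.d.\ data by \citet{kubler} and \citet{hagrass}. Collisions of order $J$, and the exponent $1-1/J$, are familiar from the estimation of R\'enyi entropy \citep{acharya}. Our lower bounds use the paired perturbation of \citet{paninski} and the comparison of fingerprints by Poisson approximation, as in \citet{valiant}. Hiding light symbols behind heavier ones is also standard in lower bounds for closeness \citep{valiant,chan}.

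\medskip\noindent\textbf{Heterogeneous Data}: \citet{levi} and \citet{aliakbarpour} test the individual members of a collection, whereas we test only their average. \citet{roos} and \citet{han} approximate the law of a heterogeneous sum or a shuffled sample by its i.i.d.\ counterpart. Our upper bounds need only two moments of one statistic. The ratio of a perturbation level to $\eps^2$ also appears in tolerant testing \citep{tolerance}, where the samples remain i.i.d.\ and the null is enlarged. In Gaussian mean testing, coordinated contamination is known to create terms that are linear in the dimension \citep{robust}, as heterogeneity does here.

\section{Conclusion}

One sample per domain is enough for sublinear testing when the domains are sufficiently stable. For closeness, the cost of heterogeneity is $\Theta(\beta^2k/\eps^2)$ additional domains, and an SRM score attains it. For uniformity, the i.i.d.\ rate persists up to $\beta\asymp\eps^2+k^{-1/4}$, and for fixed parameters collisions of increasing order are optimal as $\beta$ approaches $\eps$. The behavior at the critical values and the dependence on the error probability remain open.

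\appendix
\section{}

This appendix collects the auxiliary results used above.

\subsection{Lemmas}

\begin{lemma}[Standard Facts]\label{facts}
\leavevmode
\begin{itemize}
\item[(a)] Let $Z$ be a square-integrable function of independent variables. If $Z_t$ is a function of all but the $t$-th variable, then $\Var Z\le\sum_t\Ex(Z-Z_t)^2$.
\item[(b)] If $X$ is a finite sum of independent Bernoulli variables, then $(\Ex(X)_j)^{1/j}$ is nonincreasing in $j\ge1$.
\item[(c)] In a fixed number of i.i.d.\ trials, the counts of disjoint categories of total probability $\rho$ are within $\rho$, in total variation, of independent Poisson variables with the same means.
\item[(d)] $\TV(\Poi(s),\Poi(s'))\le|s-s'|$. For integers $m,m'$, we have $\TV(\Poi(s)+m,\Poi(s)+m')\le|m-m'|/\sqrt s$.
\item[(e)] For $\theta>0$ and $0\le\kappa<1$, we have $\sum_{m\ge0}\theta(\theta+\kappa m)^{m-1}e^{-\theta-\kappa m}/m!=1$.
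\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the Efron--Stein inequality \citep[Section~3.1]{blm}. For (b), Newton's inequalities show that the sequence $\Ex(X)_j$ is log-concave. It starts from $\Ex(X)_0=1$ and has no internal zeros, which gives the claim. For (c), use $\TV(\Bin(n,\rho),\Poi(n\rho))\le\rho$ \citep{barbour}, and split the total among the categories. In (d), the first bound follows by adding an independent Poisson variable. For the second, a unit shift of $X\sim\Poi(s)$ costs $\frac12\Ex|X/s-1|\le1/\sqrt s$. Part (e) is the normalization of the generalized Poisson distribution \citep{consul}.
\end{proof}

\begin{lemma}[Regularized Moments]\label{bern}
Let $B_t$ be finitely many independent Bernoulli variables with means $a_t$, let $\sigma_t\in\{-1,1\}$, and let $\lambda\ge4$. Put $W=\sum_tB_t$, $D=\sum_t\sigma_tB_t$, $s=\Ex W$, $d=\Ex D$ and $v=\sum_ta_t^2$. Then
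\[
\text{(a)}\quad\frac{d^2/4-Cv}{s+\lambda}\le\Ex\frac{D^2-W}{W-1+\lambda}\le\frac{2d^2+Cv}{s+\lambda},\qquad
\text{(b)}\quad\Ex\frac{D^2+W}{(W+\lambda)^2}\le C\frac{d^2+s}{(s+\lambda)^2}.
\]
\end{lemma}

\begin{proof}
For $z\in(0,1]$, let $\phi_t=1-a_t(1-z)\ge z$ and $G=\Ex z^W=\prod_t\phi_t\le e^{-s(1-z)}$. Since $D^2-W=\sum_{t\ne t'}\sigma_t\sigma_{t'}B_tB_{t'}$,
\begin{equation}\label{gf}
\Ex[(D^2-W)z^{W-2}]=G\Big[(d+r)^2-\sum_t\frac{a_t^2}{\phi_t^2}\Big],\qquad r=\sum_t\frac{\sigma_ta_t^2(1-z)}{\phi_t}.
\end{equation}
Here $|r|\le v(1-z)/z$ and $\sum_ta_t^2/\phi_t^2\le v/z^2$. Also $z^{\lambda-2}G\le e^{-(s+\lambda)(1-z)/2}$, so
\[
I_j:=\int_0^1(1-z)^jz^{\lambda-2}G\,dz\le\frac C{(s+\lambda)^{j+1}}\qquad(0\le j\le3).
\]

For (a), integrate \eqref{gf} against $z^\lambda$ and use $d^2/2-r^2\le(d+r)^2\le2d^2+2r^2$. By Jensen's inequality and the bound on $G$,
\[
\frac1{2(s+\lambda)}\le\Ex\frac1{W+1+\lambda}=\int_0^1z^\lambda G\,dz\le\frac1{s+\lambda}.
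\]
Since $v\le s$, the remaining terms contribute at most $2v^2I_2+vI_0\le Cv/(s+\lambda)$ in absolute value.

For (b), note that $\Ex[Wz^W]=zG\sum_ta_t/\phi_t\le sG$. Together with \eqref{gf}, this gives
\[
\Ex[(D^2+W)z^W]\le2G\,\big(d^2+s+v^2(1-z)^2\big).
\]
Moreover,
\[
(W+\lambda)^{-2}=\int_0^1z^{W+\lambda-1}\ln(1/z)\,dz\le\int_0^1z^{W+\lambda-2}(1-z)\,dz.
\]
So the expectation in (b) is at most $2(d^2+s)I_1+2v^2I_3$, which gives the claim.
\end{proof}

\begin{lemma}[Critical Values]\label{thresholds}
We have $0=\beta_1<\beta_2<\cdots$ and $\eps-1/J\le\beta_J<\eps$. If $\eps\le3/4$, then $\beta_2=1+2\eps-\sqrt{1+4\eps}$.
\end{lemma}

\begin{proof}
The variable that equals $0$ with probability $\eps$, and $(1-\eps)^{-1/J}$ otherwise, is feasible. So $0\le\beta_J\le1-(1-\eps)^{1-1/J}<\eps$, and $\beta_1=0$. The bound $\beta_J\ge\eps-1/J$ follows from $1-\Ex\xi=\Ex(1-\xi)_+-\Ex(\xi-1)_+$ and $(\xi-1)_+\le\xi^J/J$.

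For $J\ge2$, the feasible laws form a weakly compact, uniformly integrable set, so a minimizer $\xi$ exists. It takes values below one by feasibility, and values above one because $\beta_J<\eps$. Strict Jensen's inequality gives $\Ex\xi^{J-1}<1$. Increasing $\xi$ slightly on $\{\xi>1\}$ shows that $\beta_{J-1}<\beta_J$.

For $J=2$, a minimizer satisfies
\[
(2\eps-\beta_2)^2\le(\Ex|\xi-1|)^2\le\Ex(\xi-1)^2\le2\beta_2.
\]
Hence $\beta_2\ge1+2\eps-\sqrt{1+4\eps}$. Let $r=\sqrt{1+4\eps}-1$, which lies in $[\eps,1]$ when $\eps\le3/4$. Equality is attained by the variable that equals $1-r$ with probability $\eps/r$, and $1+r$ otherwise.
\end{proof}

\begin{lemma}[From Types to Domains]\label{plant}
Let $0<a\le\beta\le\gamma=10^{-3}$ and $\mu=\gamma E/k$. Let $(x_i,j_i)$, $i\in[k]$, be random types that satisfy \eqref{budget}. One can construct from them a random $\beta$-stable family with the following properties.
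\begin{itemize}
\item[(a)] Outside an event of probability at most $6\gamma$, determined by the types, $p_i-(x_i+aj_i)/E$ does not depend on $i$. On that event, $p=u$.
\item[(b)] Given the types, compare the data with a fixed randomized function of $k$ independent ideal counts. Their total variation distance is at most $10\gamma$ on average over the types. The function depends only on $k$ and $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $L=\lfloor\beta/a\rfloor\ge\beta/(2a)$ and $\rho=\sum_ix_i/E$, so that $\Ex\rho\le2\gamma$. By Markov's inequality, the event that $\rho>1/2$ or $\sum_ij_i>EL$ has probability at most $6\gamma$. On this event, let every domain be uniform.

Otherwise, make $j_i$ tokens with label $i$ for each $i$, and add blank tokens until there are $EL$ in total. Deal them uniformly at random, $L$ to each domain. A domain samples by choosing one of the following exclusive options:
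\begin{itemize}
\item it selects each of its tokens with probability $a$ and outputs the label, or a uniform symbol if the token is blank;
\item it makes a common draw, which outputs each $i$ with probability $x_i/E$;
\item with the remaining probability, it outputs a uniform symbol.
\end{itemize}
Two domains differ only in a component of mass $La\le\beta$. So the family is $\beta$-stable, and (a) holds.

The function in (b) pads the ideal counts with uniform symbols up to length $E$ and shuffles the result. It returns a fixed sequence if the counts sum to more than $E$. In the real experiment, let $F$ be the number of selected tokens and $F'$ the number of common draws. Average over the deal. Given $(F,F')$, the selected tokens form a uniform subset of size $F$, the common draws are i.i.d.\ with law proportional to $x$, and the sequence is exchangeable.

The ideal experiment has the same description, with independent $F\sim\Bin(EL,a)$ and $F'\sim\Poi(\rho E)$. By Lemma~\ref{facts}(c), the real and ideal laws of $(F,F')$ are within $La+\rho$ and $a$, respectively, of $\Poi(ELa)\otimes\Poi(\rho E)$. The average distance is therefore at most $6\gamma+2\beta+\Ex\rho\le10\gamma$.

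When two families are needed, we run this construction independently for each, given the types, and the errors add.
\end{proof}

\end{document}
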